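\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On an Elementary Proof of the Stochastic Domingos Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026 Guo, He and Morel extended Domingos' interpolation formula to stochastic gradient descent (SGD). Up to an error of the order of the learning rate, the expected prediction equals an expected path-kernel integral along a diffusion. Their proof rests on the weak approximation theorem of Li, Tai and E. We give a self-contained proof of about one page, which compares both sides of the formula with a single trajectory of the gradient flow. Its core is one Taylor inequality, applied first to the drift and then to the model. No backward equation, differentiation with respect to the initial point, or mollification is involved. The resulting error bound needs no Lipschitz or growth condition at infinity, only second moments of the two random variables in the formula.
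\end{abstract}

\section{Introduction}

A basic question about a trained model is how its prediction at a new input depends on the training samples. For gradient flow, Domingos~\cite{domingos} gave an exact answer: each sample contributes its loss derivative, weighted by a kernel that compares gradients along the training path. Exact formulas along the iterates of discrete optimizers followed~\cite{bell,explaind}. Guo, He and Morel~\cite[Theorem~3.4]{ghm} obtained a continuous-time formula for SGD with learning rate $\eta$. It evaluates the kernel along a diffusion and holds in expectation, with error $O(\eta)$. This is the central result of~\cite{ghm}, on which its analyses of generalization and of generative models are built, and it is the subject of this note. The variants for momentum and adaptive optimizers in~\cite{ghm} are separate theorems about other diffusions, and we do not treat them.

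The proof in~\cite{ghm} combines It\^o's formula with a theorem of Li, Tai and E~\cite{lte}, which says that the diffusion approximates SGD weakly to first order. That theorem carries the difficulty. Its proof matches one-step moments by It\^o--Taylor expansions, and then sums the local errors through the backward function $u(s,z)=\E[g(Z_t)\mid Z_s=z]$ of the diffusion $Z$ and the observable $g$. This requires polynomial bounds on two derivatives of $u$ in $z$. The coefficients must also be mollified, because the square root of the noise covariance need not be smooth. The second-order sequel~\cite{ghm2} again relies on~\cite{lte}, and the recent comparison theorem of Walton~\cite{walton} also uses derivatives of $u$.

It is known that the noise covariance does not matter at first order: gradient flow is itself a first-order weak approximation of SGD~\cite{hu,ap,perko}. The shortest route we know in the literature therefore replaces $u$ by the composition of $g$ with the deterministic flow map; see~\cite{ap,perko}, and~\cite{ag} for the same method in mean-field models. One must still differentiate that map twice in the initial point, control the growth of its derivatives, and expand it along each of the two processes.

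Here we use only the trajectory that starts at the given initialization. The ingredients are classical. Bounding the fluctuation by $O(\sqrt\eta)$, and then the bias by $O(\eta)$ through a Taylor expansion, goes back to Norman's theory of slow learning~\cite[Chapter~8]{norman}, which is the closest precedent for our argument. The same principle underlies small-noise expansions~\cite[Chapter~2]{fw} and is pointed out for SGD in~\cite{hu}. Stopping a process when it leaves a tube around the trajectory is standard for fluid limits~\cite{dn}. Our contribution is to arrange these ideas as follows.
\begin{itemize}
\item One lemma handles both the iterates and the diffusion. It uses neither the Markov property nor any regularity of the noise covariance beyond local boundedness.
\item The Taylor inequality in the lemma remains true, for a trivial reason, after the process leaves the tube. Paths that exit thus need no separate estimate, and the global Lipschitz hypothesis of~\cite{lte} disappears.
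\end{itemize}
The only outside tools are Taylor's and It\^o's formulas and the inequalities of Gr\"onwall and Burkholder.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:examples} shows that the rate is sharp and that an integrability hypothesis is necessary. Section~\ref{sec:conclusion} closes the note.

\section{Preliminaries}\label{sec:prelim}

Let $f(\cdot,z)$ be a model with parameter $z\in\R^d$, let $\{(x_n,y_n^*)\}_{n=1}^N$ be the training set, and let $\ell$ be the loss. The model is differentiable in $z$, and the loss is differentiable in its first argument. Fix a query $x$, an initialization $\Theta_0$ and a horizon $T>0$, and write
\[
\ell_n(z)=\ell\bigl(f(x_n,z),y_n^*\bigr),\qquad
L=\frac1N\sum_{n=1}^N\ell_n,\qquad b=-\nabla L,\qquad g=f(x,\cdot).
\]
For a model with several outputs we treat each coordinate of $f(x,\cdot)$ separately, so $g$ is real-valued.

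\subsection{Gradient kernel and Domingos' formula}

The gradient kernel along a path $X$ in $\R^d$ is
$K^X_s(x,x')=\langle\nabla_z f(x,X_s),\nabla_z f(x',X_s)\rangle$.
The associated path-kernel prediction is
\begin{align}
\cD_t(X)&:=f(x,\Theta_0)-\int_0^t\frac1N\sum_{n=1}^N K^X_s(x,x_n)\,
\frac{\partial\ell}{\partial f}\bigl(f(x_n,X_s),y_n^*\bigr)\dd s\notag\\
&\phantom{:}=g(\Theta_0)+\int_0^t\nabla g(X_s)\cdot b(X_s)\dd s,\label{eq:D}
\end{align}
where the second line is the chain rule. Let $\theta$ be the gradient flow, $\dot\theta_t=b(\theta_t)$ with $\theta_0=\Theta_0$. Domingos' formula is the identity $g(\theta_t)=\cD_t(\theta)$.

\subsection{Stochastic optimization and its diffusion model}

Let $0<\eta<\min(1,T)$. Let $\cB_0,\cB_1,\dots$ be independent uniform subsets of $\{1,\dots,N\}$ of a fixed size, and let $L_\cB$ be the average of the $\ell_n$ over $n\in\cB$. Then $\nabla L_{\cB_k}(z)$ has mean $\nabla L(z)$, and we denote its covariance matrix by $\Sigma(z)$. The SGD iterates and the diffusion are given by
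\begin{align}
\Theta_{k+1}&=\Theta_k-\eta\nabla L_{\cB_k}(\Theta_k),\label{eq:sgd}\\
\mathrm{d}Z_t&=b(Z_t)\dd t+\sqrt\eta\,\Sigma^{1/2}(Z_t)\dd W_t,\qquad Z_0=\Theta_0.\label{eq:sde}
\end{align}
As in~\cite{ghm}, $Z$ denotes a solution on $[0,T]$; we do not need uniqueness. The kernel $K^Z_s$ is the stochastic gradient kernel $\widetilde K_s$ of~\cite{ghm}. We write $\|Y\|_q=(\E|Y|^q)^{1/q}$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\ell_n$ is $C^1$, $L$ is $C^3$, and $g$ is $C^2$.
\end{assumption}

\begin{assumption}[Integrability]\label{as:int}
The functions $g$, $\nabla g$ and $\nabla L$ grow at most polynomially. For each finite $q$, the norms $\|\Theta_k\|_q$ and $\|Z_t\|_q$ are bounded uniformly in $\eta$, $k\le T/\eta$ and $t\le T$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]\label{rem:hyp}
The statement in~\cite{ghm} contains Assumption~\ref{as:smooth}, with polynomial growth of $L$ and $g$ and of their derivatives up to orders three and two, respectively. It leaves the moment bounds implicit. Those for $Z$ are invoked in its proof, and those for $\Theta_k$ are among the hypotheses of the approximation theorem in~\cite[Section~4.1]{lte}. Section~\ref{sec:blowup} shows that the statement is false if they are simply omitted.

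The moment bounds are automatic in the globally Lipschitz setting of~\cite{lte}, and more generally when $|\nabla L_\cB(z)|\le A(1+|z|)$ for every batch. Indeed, \eqref{eq:sgd} then gives $1+|\Theta_k|\le e^{AT}(1+|\Theta_0|)$. Moreover, the generator of~\eqref{eq:sde} maps $H(z)=(1+|z|^2)^q$ to a function at most $cH$, with $c$ independent of $\eta$. So $e^{-ct}H(Z_t)$ is a nonnegative local supermartingale, and $\E H(Z_t)\le e^{cT}H(\Theta_0)$.
\end{remark}

We use two standard inequalities in the following forms (see, e.g.,~\cite{kallenberg}). \emph{Gr\"onwall:} if a bounded measurable $v\ge0$ satisfies $v(t)\le a+c\int_0^tv(s)\dd s$ on $[0,T]$, with $a,c\ge0$, then $v\le ae^{cT}$. \emph{Burkholder:} if a martingale $M$ in $\R^d$, in discrete or continuous time, starts at $0$ and has total quadratic variation at most a constant $a$, then $\|M_t\|_4\le C_d\sqrt a$.

\section{The stochastic Domingos formula}\label{sec:main}

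\subsection{Comparison with one gradient flow trajectory}

Suppose that Assumption~\ref{as:smooth} holds and that $\theta$ exists on $[0,T]$. Fix a closed ball $Q$ containing all points within distance $1$ of $\theta([0,T])$. Constants $C$, including those in $O(\cdot)$, may depend on $T$, on the dimensions, and on bounds over $Q$ for the functions involved and their derivatives. They never depend on $\eta$, $t$, $k$ or the random variable $Y$ below.

For a right-continuous process $X$ with $X_0=\Theta_0$, define the exit time and the accumulated noise by
\[
\tau=\inf\{t\in[0,T]:|X_t-\theta_t|\ge1\},\qquad
R_t=X_{t\wedge\tau}-\Theta_0-\int_0^{t\wedge\tau}b(X_s)\dd s,
\]
with $\inf\emptyset=\infty$. Note that $X_s\in Q$ for $s<\tau$.

\begin{lemma}[Comparison with the flow]\label{lem:main}
Suppose that, uniformly in $t\le T$,
\begin{equation}\label{eq:noise}
\E R_t=O(\eta),\qquad \|R_t\|_4=O(\sqrt\eta).
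\end{equation}
Let $\varphi$ be a scalar or vector $C^2$ function on $\R^d$, and let $t\le T$. If a square-integrable random variable $Y$ equals $\varphi(X_t)$ on the event $\{t<\tau\}$, then
\[
|\E Y-\varphi(\theta_t)|\le C(1+\|Y\|_2)\,\eta.
\]
\end{lemma}

\begin{proof}
Put $e_t=X_{t\wedge\tau}-\theta_{t\wedge\tau}$. Let $V_s=b(X_s)$ for $s<\tau$ and $V_s=b(\theta_s)$ otherwise. Then $V$ is bounded and
\begin{equation}\label{eq:e}
e_t=\int_0^t\bigl(V_s-b(\theta_s)\bigr)\dd s+R_t.
\end{equation}
Since $b$ is Lipschitz on $Q$, the integrand has norm at most $C|e_s|$. Taking $L^4$ norms and applying Gr\"onwall's inequality gives $\|e_t\|_4\le C\sqrt\eta$.

Next, with $\varphi'$ denoting the Jacobian, every path satisfies
\begin{equation}\label{eq:taylor}
\bigl|Y-\varphi(\theta_t)-\varphi'(\theta_t)e_t\bigr|\le C(1+|Y|)\,|e_t|^2.
\end{equation}
For $t<\tau$ this is Taylor's formula on $Q$. For $t\ge\tau$ it holds because $|e_t|\ge1$, by right-continuity. As $\varphi'(\theta_t)$ is deterministic, taking expectations and using Cauchy--Schwarz yields
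\begin{equation}\label{eq:mean}
|\E Y-\varphi(\theta_t)|\le C|\E e_t|+C(1+\|Y\|_2)\,\eta.
\end{equation}

In particular, \eqref{eq:mean} applies at each time $s$ to the pair $(\varphi,Y)=(b,V_s)$. Taking expectations in~\eqref{eq:e}, we obtain
\[
|\E e_t|\le C\int_0^t|\E e_s|\dd s+C\eta.
\]
Hence $|\E e_t|\le C\eta$ by Gr\"onwall's inequality, and~\eqref{eq:mean} becomes the claim.
\end{proof}

\subsection{The theorem for SGD}

Part (ii) of the next theorem is~\cite[Theorem~3.4]{ghm}. Part (i) is a more general bound from which it follows.

\begin{theorem}[Stochastic Domingos formula]\label{thm:main}
Let Assumption~\ref{as:smooth} hold.
\begin{enumerate}
\item[(i)] If the gradient flow exists on $[0,T]$, then for all $k\le T/\eta$,
\begin{equation}\label{eq:bound}
\bigl|\E f(x,\Theta_k)-\E\cD_{k\eta}(Z)\bigr|
\le C\bigl(1+\|f(x,\Theta_k)\|_2+\|\cD_{k\eta}(Z)\|_2\bigr)\,\eta,
\end{equation}
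whenever the right-hand side is finite.
\item[(ii)] If Assumption~\ref{as:int} holds, then uniformly in $k\le T/\eta$,
\begin{equation}\label{eq:formula}
\E f(x,\Theta_k)=f(x,\Theta_0)-\E\biggl[\int_0^{k\eta}\frac1N\sum_{n=1}^N
\widetilde K_s(x,x_n)\,\frac{\partial\ell}{\partial f}\bigl(f(x_n,Z_s),y_n^*\bigr)\dd s\biggr]+O(\eta).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we compare each expectation with $g(\theta_{k\eta})$. The gradients $\nabla L_\cB$ and the matrix $\Sigma$ are continuous, hence bounded on $Q$.

\smallskip
\noindent\emph{The iterates.} Take $X_t=\Theta_{\lfloor t/\eta\rfloor}$. Summing~\eqref{eq:sgd} gives
\[
R_t=\eta\sum_{j<\lfloor t/\eta\rfloor}\mathbf 1_{\{\tau\ge(j+1)\eta\}}
\bigl(\nabla L-\nabla L_{\cB_j}\bigr)(\Theta_j)
-\int_{\eta\lfloor(t\wedge\tau)/\eta\rfloor}^{t\wedge\tau}b(X_s)\dd s.
\]
The integral is bounded by $C\eta$. The event $\{\tau\ge(j+1)\eta\}$ is determined by $\Theta_0,\dots,\Theta_j$ and forces $\Theta_j\in Q$. The first term is therefore a centered martingale with at most $T/\eta$ increments, each bounded by $C\eta$. Its quadratic variation is at most $C\eta$, so Burkholder's inequality gives~\eqref{eq:noise}. Lemma~\ref{lem:main} with $Y=g(\Theta_k)$ yields
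\begin{equation}\label{eq:left}
|\E g(\Theta_k)-g(\theta_{k\eta})|\le C(1+\|g(\Theta_k)\|_2)\,\eta.
\end{equation}

\smallskip
\noindent\emph{The diffusion.} Take $X=Z$. Now $R_t=\sqrt\eta\int_0^{t\wedge\tau}\Sigma^{1/2}(Z_s)\dd W_s$ is a centered martingale with quadratic variation at most $C\eta$, so~\eqref{eq:noise} holds again. Set
\[
U_t=\sqrt\eta\int_0^{t\wedge\tau}\bigl(\nabla g^{\top}\Sigma^{1/2}\bigr)(Z_s)\dd W_s
+\frac\eta2\int_0^{t\wedge\tau}\operatorname{Tr}\bigl(\Sigma\,\nabla^2g\bigr)(Z_s)\dd s.
\]
Both integrands are bounded, so $\E U_t=O(\eta)$ and $\|U_t\|_2\le C$. By It\^o's formula and~\eqref{eq:D}, the variable $Y=\cD_t(Z)+U_t$ equals $g(Z_t)$ on $\{t<\tau\}$. Lemma~\ref{lem:main} yields
\begin{equation}\label{eq:right}
|\E\cD_t(Z)-g(\theta_t)|\le C(1+\|\cD_t(Z)\|_2)\,\eta.
\end{equation}
Adding~\eqref{eq:left} and~\eqref{eq:right} at $t=k\eta$ proves (i).

\smallskip
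\noindent\emph{Proof of (ii).} By Assumption~\ref{as:int} and~\eqref{eq:D}, both norms in~\eqref{eq:bound} are uniformly bounded. It remains to see that $\theta$ exists on $[0,T]$. On any interval $[0,T']\subset[0,T]$ where it exists, Lemma~\ref{lem:main} with $X=Z$, $\varphi(z)=z$ and $Y=Z_t$ shows that $\theta_t=\lim_{\eta\to0}\E Z_t$. Thus $|\theta_t|\le\sup_{\eta,\,s\le T}\|Z_s\|_2$. This bound does not depend on $T'$, so $\theta$ cannot blow up by time $T$.
\end{proof}

The flow always exists when $L$ is bounded below, since $\int_0^t|\dot\theta_s|^2\dd s\le L(\Theta_0)-\inf L$. So~\eqref{eq:bound} applies to smooth networks with a nonnegative loss, whose gradients are usually not globally Lipschitz. The weak approximation property that~\cite{ghm} takes as its starting point is a by-product: under Assumptions~\ref{as:smooth} and~\ref{as:int}, Lemma~\ref{lem:main} with $Y=g(Z_{k\eta})$, together with~\eqref{eq:left}, gives $\E g(\Theta_k)-\E g(Z_{k\eta})=O(\eta)$.

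\section{Examples}\label{sec:examples}

The two examples below are not needed for the proof. Take $d=1$, a $C^1$ function $P$, and
\[
f(x,z)=xP(z)+(1-x^2)z^2,\qquad \ell(y,y^*)=y,
\]
with training inputs $\pm1$, batches of size one, and query $x=0$. Then $L=0$, $g(z)=z^2$ and $\cD_t(Z)=\Theta_0^2$. With $\sigma=P'$, the iterates are $\Theta_{k+1}=\Theta_k\pm\eta\sigma(\Theta_k)$, with independent fair signs. All the smoothness and growth conditions of~\cite{ghm} hold.

\subsection{Sharpness of the remainder}

For $\sigma=1$ we have $\E\Theta_k^2=\Theta_0^2+k\eta^2$. At time $t=k\eta$, the remainder in~\eqref{eq:formula} is exactly $t\eta$.

\subsection{Failure without integrability of the iterates}\label{sec:blowup}

We adapt the rare-path mechanism of Hutzenthaler, Jentzen and Kloeden~\cite{hjk}. Let $\Theta_0=-1$ and $T=10$, and let $\sigma(z)=\sqrt{|z|}$ for $z\le1$ and $\sigma(z)=z^2$ for $z\ge1$. Then $-Z$ is a Feller diffusion absorbed at $0$. Since $\sigma$ grows at most linearly on $(-\infty,0]$, all moments of $Z$ are bounded, as in Remark~\ref{rem:hyp}.

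Consider the path with only plus signs, $a_0=-1$ and $a_{k+1}=a_k+\eta\sigma(a_k)$. While it stays negative, $\sqrt{|a_k|}$ decreases by at least $\eta/2$ per step. Hence $a_n\ge0$ when $\eta=2/n$. By continuity, for each large $n$ some $\eta=\eta_n\in(0,2/n)$ gives $a_n=-\eta^2/4$, and so $a_{n+1}=\eta^2/4$.

Passing from a level $c>0$ to the level $2c$ takes at most $1+\eta^{-1}\min(\sqrt c,1/c)$ steps. Summing over $c=2^i\eta^2/4$ shows that the path reaches $2/\eta$ within $6/\eta+O(\log(1/\eta))$ further steps. For large $n$, at least $1/\eta$ steps then remain before $K=\lfloor T/\eta\rfloor$, and each satisfies $\eta a_{k+1}\ge(\eta a_k)^2$. The path has probability $2^{-K}$, so along $\eta=\eta_n$,
\[
\E f(0,\Theta_K)\ge2^{-K}a_K^2\ge2^{-10/\eta}\,2^{2^{1/\eta}}\longrightarrow\infty,
\qquad\text{while}\qquad \cD_{K\eta}(Z)=1.
\]
Thus~\eqref{eq:formula} needs some control of the iterates, even when the diffusion has bounded moments.

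\section{Conclusion}\label{sec:conclusion}

Both sides of the stochastic Domingos formula lie within $O(\eta)$ of Domingos' deterministic prediction, and for the same reason. Each process deviates from the gradient flow by $O(\sqrt\eta)$. The linear effect of this deviation has mean $O(\eta)$ because the noise is centered, and the remaining effect is quadratic. Inequality~\eqref{eq:taylor} makes this precise with estimates on a fixed ball around one trajectory, so the formula can be proved without the theory of stochastic modified equations.

\end{document}
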